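\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\renewcommand{\thesection}{\Roman{section}}
\renewcommand{\thesubsection}{\Alph{subsection}}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\theoremstyle{definition}
\newtheorem{defi}{Definition}
\newtheorem{rem}{Remark}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\eps}{\varepsilon}
\newcommand{\sk}[1]{[#1]_\times}

\begin{document}
\title{\bf Almost global stability and divergence of Riccati observers for attitude estimation from coupled velocity measurements}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A drone can measure two components of its velocity in a body-fixed frame and the vertical component in an inertial frame. Hua, Hamel and Samson fused these coupled measurements with inertial and magnetic data in two Riccati observers, which are deterministic Extended Kalman Filters (EKFs), and proved local stability. We study the global behaviour of the same observers, without modifying them. Measurements are exact, the vehicle's velocities and linear acceleration are bounded, and the weighting matrices are constant and scalar in each block. We prove that some tuning yields almost global exponential convergence, together with a uniform ultimate bound on the velocity error, if and only if the thrust axis is persistently exciting. Sufficiency extends to any set of velocity components whose body-frame part is persistently exciting. When the thrust axis is fixed and not horizontal, as in hover, every such tuning leaves an open set of initial conditions from which the velocity estimate grows at least linearly while the innovation stays bounded.
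\end{abstract}

\section{Introduction}

The attitude of an accelerated vehicle is commonly estimated by combining an Inertial Measurement Unit (IMU) with velocity measurements. When the whole velocity vector is measured in one frame, observers with semi-global, almost global or global convergence are known \cite{hua10,hua16,martin16,vangoor23}. A quadrotor without satellite positioning has less. Rotor drag reveals the two body-frame components of the velocity orthogonal to the thrust \cite{martin10}, and a barometer provides the vertical inertial component.

Hua, Hamel and Samson \cite{source} introduced this problem of \emph{coupled} velocity measurements. They derived two Riccati observers from the framework of \cite{hamel18} and gave conditions for local exponential stability. In their simulation of a circular flight both observers recover from a roll error of $180^\circ$. They nevertheless asserted, without proof, that the coupling precludes semi-global or almost global results.

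Stronger guarantees for partial measurements have been obtained with observers of a different structure. Martin and Sarras \cite{sarras} designed a semi-global observer for the drag model. Nyoba Tchonkeu, Berkane and Hamel obtained almost global stability with Pitot \cite{pitot26} or barometric \cite{baro26} data by cascading a linear Riccati observer with a complementary filter. The one-stage Riccati observers for those sensors \cite{oliveira24,baro26} have only local guarantees. General convergence theorems for the EKF are also local \cite{krener,barrau17}, or rely on a high gain in special coordinates \cite{deza92}. Non-convergence is known in examples, such as a scalar one in \cite{krener}, and unbounded divergence has been proved for an ensemble filter in \cite{kelly15}.

The present paper determines when the observers of \cite{source} can be tuned to work in the large. We assume exact measurements and constant block-scalar weights, the form of weights simulated in \cite{source}. The results are as follows.
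\begin{itemize}
\item Suppose that the speed is bounded and the measured body axes are persistently exciting. Then both observers are almost globally stable when the attitude process weight and the weight of the inertial velocity measurement are small enough (Theorem~\ref{thm:pos}). One relation between the other weights is excluded if the magnetic field is horizontal.
\item Suppose that speed and acceleration are bounded and the thrust axis is fixed and not horizontal. Then, for every tuning, both observers diverge to infinity from an open set of initial conditions (Theorem~\ref{thm:neg}). This includes hover, where they are locally exponentially stable.
\item When speed, acceleration and angular velocity are bounded, persistent excitation of the thrust axis is necessary and sufficient for some tuning to give almost global stability with a uniform ultimate bound (Theorem~\ref{thm:iff}).
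\end{itemize}
The assertion of \cite{source} about almost global stability is therefore true of these observers in hover and false in a steady banked turn. We know of no published almost global theorem for a velocity-aided attitude EKF whose Riccati equation depends on the estimate. The main difficulty is that the output matrix is unbounded in the velocity estimate. We overcome it with integral estimates of the Kalman gain that do not involve the size of that matrix.

Section~\ref{sec:prelim} recalls the model and the observers. Section~\ref{sec:error} brings both observers to a common error system. The results are stated and discussed in Section~\ref{sec:stab}, and Section~\ref{sec:concl} concludes. The theorems are proved in the appendices.

\section{Preliminary material}\label{sec:prelim}

\subsection{Notation}
\noindent$\bullet$ $e_1,e_2,e_3$ is the canonical basis of $\mathbb R^3$, $\sk{a}b=a\times b$, and $\pi_a=I-aa^\top$ for a unit vector $a$.\\
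$\bullet$ $|\cdot|$ is the Euclidean norm of a vector and the Frobenius norm of a matrix. Inequalities between symmetric matrices refer to quadratic forms. Differential inequalities hold almost everywhere.\\
$\bullet$ $(a,b)$ is the vector obtained by stacking $a$ and $b$. The $3\times3$ blocks of a $6\times6$ matrix $P$ are written $P_{ij}$. The entries of a rotation matrix $R$ are written $R_{i,j}$.

\subsection{System equations and measurements}
Let $R\in\mathrm{SO}(3)$ be the attitude, $V$ the velocity in the body frame, and $v=RV$ the velocity in the inertial frame. A \emph{motion} is a solution on $[0,\infty)$ of
\begin{equation}
\dot R=R\sk{\Omega},\qquad \dot V=-\sk{\Omega}V+a_{\mathcal B}+gR^\top e_3 ,
\end{equation}
where the angular velocity $\Omega$ and the specific acceleration $a_{\mathcal B}$ are continuous and measured. A magnetometer measures $m_{\mathcal B}=R^\top m$, where $m$ is a known unit vector not parallel to $e_3$. The velocity measurements are $BV$ and $Fv$, for constant matrices $B$ and $F$ with three columns. The \emph{coupled measurements} $V_1,V_2,v_3$ of \cite{source} correspond to
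\begin{equation}\label{coupled}
B=[e_1\ e_2]^\top,\qquad F=e_3^\top .
\end{equation}
We call $Re_3$ the thrust axis.

\subsection{Recalls of the Riccati observers}
The observers of \cite{source}, with the scalar gain equal to one as in the EKF, are
\begin{equation}\label{obs}
\begin{gathered}
\dot{\hat R}=\hat R\sk{\Omega-\sigma_R},\qquad
\dot{\hat V}=-\sk{\Omega}\hat V+a_{\mathcal B}+g\hat R^\top e_3-\sigma_V,\\
\dot{\mathcal P}=\mathcal A\mathcal P+\mathcal P\mathcal A^\top-\mathcal P\mathcal C^\top Q\,\mathcal C\mathcal P+S,\qquad \mathcal P>0,
\end{gathered}
\end{equation}
with the innovation $y=\big(B(V-\hat V),\,F(v-\hat R\hat V),\,\hat Rm_{\mathcal B}-m\big)$. \emph{Observer 1} uses $(\hat R\sigma_R,\sigma_V)=-\mathcal P\mathcal C^\top Qy$ and
\[
\mathcal A=\begin{bmatrix}0&0\\ g\hat R^\top\sk{e_3}&-\sk{\Omega}\end{bmatrix},\qquad
\mathcal C=\begin{bmatrix}0&B\\ -F\sk{\hat R\hat V}&F\hat R\\ {\sk{m}}&0\end{bmatrix}.
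\]
\emph{Observer 2} uses $(\sigma_R,\sigma_V)=-\mathcal P\mathcal C^\top Qy$ and
\[
\mathcal A=\begin{bmatrix}-\sk{\Omega}&0\\ g\sk{\hat R^\top e_3}&-\sk{\Omega}\end{bmatrix},\qquad
\mathcal C=\begin{bmatrix}0&B\\ -F\hat R\sk{\hat V}&F\hat R\\ {\sk{m}}\hat R&0\end{bmatrix}.
\]
Throughout the paper, a \emph{tuning} is a choice of five positive constants in
\begin{equation}\label{tuning}
Q=\diag(q_BI,\,q_II,\,q_mI_3),\qquad S=\diag(s_RI_3,\,s_VI_3).
\end{equation}

\subsection{Stability definitions and a comparison lemma}
The \emph{error} of an observer state $(\hat R,\hat V,\mathcal P)$ is $\mathcal E=|R\hat R^\top-I|+|V-\hat V|$. Its \emph{size} is $|V-\hat V|+|\mathcal P|+|\mathcal P^{-1}|$.

\begin{defi}
For a given motion and tuning we consider three properties. All constants are required to be independent of the initial time $t_0\ge0$.
\begin{itemize}
\item[(B)] \emph{Uniform ultimate bound.} There is $b>0$ such that, for every $r$, there is $T$ for which every solution of initial size at most $r$ satisfies $|V-\hat V|\le b$ on $[t_0+T,\infty)$.
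\item[(L)] \emph{Local exponential stability.} For every $r$ there are $c,\alpha>0$ such that every solution of initial size at most $r$ with $\mathcal E(t_0)\le1/c$ satisfies $\mathcal E(t)\le ce^{-\alpha(t-t_0)}\mathcal E(t_0)$.
\item[(A)] \emph{Almost global convergence.} For every $t_0$, $\mathcal E$ tends to zero exponentially for all initial states $(\hat R,\hat V,\mathcal P)$ outside a set of measure zero.
\end{itemize}
\end{defi}

The following fact is classical. It does not require the matrices compared to be positive.

\begin{lem}\label{lem:comp}
Let $\mathcal R(Y)=-A^\top Y-YA-YSY+C^\top C$, with $A(t)$ and $C(t)$ continuous. If symmetric matrices $Y_1(t),Y_2(t)$ satisfy $\dot Y_1-\mathcal R(Y_1)\ge\dot Y_2-\mathcal R(Y_2)$ and $Y_1(a)\ge Y_2(a)$, then $Y_1(t)\ge Y_2(t)$ for $t\ge a$.
\end{lem}
\begin{proof}
The difference $\Delta=Y_1-Y_2$ satisfies $\dot\Delta\ge-\tilde A^\top\Delta-\Delta\tilde A$ with $\tilde A=A+S(Y_1+Y_2)/2$. Hence $x^\top\Delta x$ is nondecreasing along $\dot x=\tilde Ax$.
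\end{proof}

\section{Error equations}\label{sec:error}

We express all variables in the inertial frame by means of the true attitude. Set
\[
E=R\hat R^\top,\quad u=Ee_3,\quad n=Em,\quad w=R\hat V,\quad z=v-w,\quad \omega=R\sigma_R,\quad P=U\mathcal PU^\top .
\]
Here $U=\diag(E,R)$ for Observer 1 and $U=\diag(R,R)$ for Observer 2. Put $\iota=1$ in the first case and $\iota=0$ in the second. Then $USU^\top=S$ and
\[
A:=\dot UU^\top+U\mathcal AU^\top=\begin{bmatrix}\Gamma&0\\ G&0\end{bmatrix},\qquad \Gamma=\iota\sk{\omega},\quad G=g\sk{u}.
\]
Multiply the magnetometer rows of $Q^{1/2}\mathcal CU^\top$ and $Q^{1/2}y$ by $E$. For both observers this gives
\begin{equation}\label{Cnu}
C=[H\ \ D]=\begin{bmatrix}0&\sqrt{q_B}\,BR^\top\\ -\sqrt{q_I}\,FE^\top\sk{w}&\sqrt{q_I}\,FE^\top\\ \sqrt{q_m}\,\sk{n}&0\end{bmatrix},\qquad
\nu=\begin{bmatrix}\sqrt{q_B}\,BR^\top z\\ \sqrt{q_I}\,F(v-E^\top w)\\ \sqrt{q_m}\,(m-n)\end{bmatrix}.
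\end{equation}
Let $K_1,K_2$ be the two block rows of $K=PC^\top$. The observers become
\begin{equation}\label{err}
\dot E=\sk{\omega}E,\quad \omega=-K_1\nu,\qquad \dot z=g(e_3-u)-K_2\nu,\qquad \dot P=AP+PA^\top+S-KK^\top .
\end{equation}
The motion enters \eqref{err} only through $v(t)$ and $N(t):=q_BRB^\top BR^\top$. The matrix $Y=P^{-1}$ satisfies $\dot Y=\mathcal R(Y)$. Since $\Gamma$ is skew-symmetric, the attitude block $\Pi=P_{11}$ satisfies
\begin{equation}\label{trace}
\tfrac{d}{dt}\tr\Pi=3s_R-|K_1|^2 .
\end{equation}
Thus the attitude gain is bounded in mean square, however large $C$ may be.

\begin{lem}\label{lem:complete}
If $|v|\le v_{max}$, all solutions of \eqref{err} exist for all future times. On an interval of given length, their size is bounded in terms of the initial size, the tuning and $v_{max}$.
\end{lem}
\begin{proof}
One has $\frac d{dt}\tr P\le c(1+\tr P)-|K|^2$, which bounds $P$ and $\int|K|^2$. As $|\nu|\le c(1+|z|)$, Gronwall's lemma bounds $z$, and hence $C$. Finally $\frac d{dt}\tr Y\le c\tr Y+|C|^2$.
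\end{proof}

We shall also use an information form of the two-stage decomposition of Friedland \cite{friedland}. Define
\[
Z=Y_{22},\qquad X=-Y_{21},\qquad p=Zz,\qquad L=H+DZ^{-1}X .
\]
The identities $YP=I$ and $YK=C^\top$ yield
\begin{equation}\label{alg}
P_{21}=Z^{-1}X\Pi,\quad Y_{11}=\Pi^{-1}+X^\top Z^{-1}X,\quad K_1=\Pi L^\top,\quad K_2=Z^{-1}(D^\top+XK_1).
\end{equation}
From $\dot Y=\mathcal R(Y)$, \eqref{err} and \eqref{alg} one obtains
\begin{align}
\dot Z&=D^\top D-s_VZ^2-s_RXX^\top,\label{Zdot}\\
\dot X&=Z(G-s_VX)-D^\top H-X\Gamma-s_RXY_{11},\label{Xdot}\\
\dot p&=Z\big(g(e_3-u)-s_Vp\big)+D^\top(Dz-\nu)-s_RXX^\top z+X\omega .\label{pdot}
\end{align}
If $|v|\le v_{max}$, then \eqref{Cnu} gives, with $c$ depending only on $F$ and $v_{max}$,
\begin{equation}\label{small}
|D^\top D-N|+|D^\top(Dz-\nu)|\le cq_I,\qquad |D^\top H|\le cq_I(1+|z|).
\end{equation}

\section{Stability analysis}\label{sec:stab}

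The measured body axes are \emph{persistently exciting} if, for some $\delta,\mu>0$,
\begin{equation}\label{PE}
\frac1\delta\int_t^{t+\delta}R(\tau)B^\top BR(\tau)^\top d\tau\ge\mu I_3\qquad\forall t\ge0 .
\end{equation}
For the coupled measurements the integrand is $\pi_{Re_3}$, and we then say that the thrust axis is persistently exciting.

\begin{thm}[almost global stability]\label{thm:pos}
Let $B$ and $F$ be arbitrary. Fix positive numbers $v_{max}$, $\delta$, $\mu$, $q_B$, $q_m$, $s_V$, with $q_ms_V\ne g^2$ if $m\perp e_3$. There is $\vartheta_0>0$ such that, whenever
\[
\sqrt{s_R}+q_I\le\vartheta_0,
\]
both observers have properties {\rm(B)}, {\rm(L)} and {\rm(A)} along every motion that satisfies $|v|\le v_{max}$ and \eqref{PE}.
\end{thm}

The proof is given in Appendix~\ref{app:pos}.

No bound on the acceleration or on $\Omega$ is needed. The choice $F=0$ is allowed, and the theorem then covers the EKF aided by a magnetometer and by one, two or three body-frame velocity components. In that case \eqref{PE} is the condition under which \cite{pitot26} proves almost global stability of a cascade.

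The mechanism is visible in \eqref{Xdot} and \eqref{pdot}. When $s_R$ and $q_I$ are small, $X$ and $p$ relax to $G/s_V$ and $g(e_3-u)/s_V$, whichever velocity components are measured. On average the attitude then follows the complementary filter of \cite{mahony08}, with a matrix gain, as if the gravity direction were measured with weight $g^2/s_V$. Averaging an EKF with respect to a slowly updated parameter goes back to Ljung \cite{ljung}. The additional work here is to show that every solution reaches the region where averaging applies.

Without excitation the behaviour is very different.

\begin{thm}[divergence]\label{thm:neg}
Consider the coupled measurements \eqref{coupled} and a motion with $v$ and $\dot v$ bounded, $Re_3$ constant and $R_{3,3}\ne0$. For either observer, every tuning and every $r>0$, there is $\rho_*>0$ with the following property. If
\[
|\mathcal P(0)|+|\mathcal P(0)^{-1}|+|y(0)|\le r,\qquad \rho_0:=-\operatorname{sign}(R_{3,3})\,\hat V_3(0)\ge\rho_* ,
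\]
then $y$ is bounded, $\hat R_{3,3}(t)=O(1/t)$, and
\[
|\hat V_3(t)|\ge\tfrac12\big(\rho_0+g|R_{3,3}|\,t\big)\qquad\forall t\ge0 .
\]
\end{thm}

The proof is given in Appendix~\ref{app:neg}.

If $\hat R_{3,3}(0)=0$ and $\hat V_i(0)=V_i(0)$ for $i=1,2$, then $|y(0)|\le2|v(0)|+2$ whatever $\hat V_3(0)$ is. The divergent initial states therefore contain an open set in which every value of $\mathcal P(0)$ occurs. In particular (A) and (B) both fail.

Along these solutions the estimate describes a vehicle lying on its side and accelerating under its own thrust. The vertical velocity measurement no longer corrects $\hat V_3$. Instead, the large value of $\hat V_3$ makes that measurement appear very informative about the tilt, which locks the estimated thrust axis in the horizontal plane. No finite magnetometer weight releases it.

The two theorems combine into an exact criterion.

\begin{thm}\label{thm:iff}
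Consider the coupled measurements \eqref{coupled} and a motion with $v$, $\dot v$ and $\Omega$ bounded. For either observer the following statements are equivalent:
\begin{enumerate}
\item the thrust axis is persistently exciting;
\item some tuning yields {\rm(B)};
\item some tuning yields {\rm(B)}, {\rm(L)} and {\rm(A)}.
\end{enumerate}
\end{thm}

The proof is given in Appendix~\ref{app:iff}.

A periodic thrust axis that is not constant satisfies \eqref{PE}. For such motions Theorems~\ref{thm:pos} and \ref{thm:neg} decide property (A) by itself.

\begin{cor}
In the setting of Theorem~\ref{thm:iff}, suppose that $Re_3$ is periodic and $R_{3,3}\not\equiv0$. Some tuning yields {\rm(A)} if and only if $Re_3$ is not constant.
\end{cor}

\begin{rem}
The criterion is stronger than uniform observability along the true motion, which holds in hover \cite{source}. The EKF is linearized at its estimate, so it also needs the velocity to remain observable at wrong attitudes.
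\end{rem}

\begin{rem}
The threshold $\vartheta_0$ is not computed, and we do not claim that the numerical weights of \cite{source} lie below it. The null set in (A) is a set of triples $(\hat R,\hat V,\mathcal P)$, so almost all initial estimates converge for almost every initial $\mathcal P$. The number $\rho_*$ depends on the tuning, so Theorem~\ref{thm:neg} does not exclude semi-global stability in hover.
\end{rem}

\section{Conclusions}\label{sec:concl}

For exact coupled velocity measurements, bounded motions and weights of the form \eqref{tuning}, the Riccati observers of \cite{source} can be made almost globally stable, with a uniform ultimate bound, exactly when the thrust axis is persistently exciting. In hover they diverge from an open set for all such weights. Explicit tuning thresholds, general weighting matrices and sensor biases are not treated here.

\section*{Appendix}
\setcounter{subsection}{0}
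Auxiliary symbols are local to each proof.

\subsection{Proof of Theorem \ref{thm:pos}}\label{app:pos}

The class of motions is invariant under forward time shifts, so we take $t_0=0$. Write $s=s_V$, $\eps=\sqrt{s_R}$ and $\vartheta=\eps+q_I\le1$. Constants $c$, constants in $O(\cdot)$ and smallness conditions on $\vartheta$ depend only on $B,F,m,g$ and the numbers fixed in the theorem. \emph{Eventually} means after a time that is bounded in terms of these data, the tuning and the initial size.

Let $Z_0$ solve $\dot Z_0=N-sZ_0^2$ with $Z_0(0)=I$. By Lemma~\ref{lem:comp}, $0\le Z_0\le cI$. Hence $\dot Z_0\ge N-cZ_0$, and \eqref{PE} gives a constant $\alpha>0$ with $sZ_0\ge3\alpha I$. If $Z'\ge0$ solves $\dot Z'=N-sZ'^2+\Xi$, then $\Delta=Z'-Z_0$ satisfies $\dot\Delta=-s(Z'\Delta+\Delta Z_0)+\Xi$. Therefore
\begin{equation}\label{contr}
\tfrac d{dt}|Z'-Z_0|\le-3\alpha|Z'-Z_0|+|\Xi| .
\end{equation}
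In view of \eqref{alg}, the following variables are coordinates on the state space at each time:
\[
x=(E,\Theta),\quad \Theta=\Pi/\eps,\qquad
\xi=(\xi_1,\xi_2,\xi_3)=\Big(Z-Z_0,\ X-\frac Gs,\ p-\frac gs(e_3-u)\Big).
\]

\begin{lem}\label{lem:absorb}
There is $c_0$ such that, for $\vartheta$ small, every solution eventually satisfies $c_0^{-1}I\le\Theta\le c_0I$ and $|\xi|\le c_0\vartheta$.
\end{lem}

\begin{proof}
\textbf{Step 1: the block $Z$.} By \eqref{Zdot} and Lemma~\ref{lem:comp}, $Z\le\bar Z$, where $\dot{\bar Z}=D^\top D-s\bar Z^2$ and $\bar Z(0)=Z(0)$. By \eqref{small} and \eqref{contr}, eventually $Z\le Z_0+c\vartheta I$.

For a lower bound fix $a\ge0$ and let $\tau=1/(2g\sqrt\eps)$. On $[a,a+\tau]$ define $\underline Y=\diag(-\beta I,\underline Z)$, where
\[
\beta=2g^2(t-a)/\eps,\qquad \dot{\underline Z}=N-(s+\eps)\underline Z^2,\qquad \underline Z(a)=0 .
\]
Then $0\le\underline Z\le cI$ and $\dot\beta-\eps^2\beta^2\ge g^2/\eps$. Since $C^\top C\ge\diag(0,N)$ and $G^\top G\le g^2I$,
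\[
\mathcal R(\underline Y)-\dot{\underline Y}\ \ge\ \begin{bmatrix}G^\top G/\eps&-G^\top\underline Z\\ -\underline ZG&\eps\underline Z^2\end{bmatrix}\ \ge\ 0 .
\]
Lemma~\ref{lem:comp} gives $Y\ge\underline Y$, and so $Z\ge\underline Z$. At time $a+\tau$, \eqref{contr} gives $|\underline Z-Z_0|\le ce^{-3\alpha\tau}+c\eps\le c\eps$.

As $a$ is arbitrary, we have eventually, say for $t\ge t_1$,
\begin{equation}\label{Zbound}
|Z-Z_0|\le c\vartheta,\qquad 2\alpha I\le sZ\le cI .
\end{equation}
Integrating the trace of $\dot Z-\dot Z_0$ and using \eqref{Zdot} now yields
\begin{equation}\label{Xmean}
\int_a^t\eps^2|X|^2\le c\vartheta(1+t-a),\qquad t_1\le a\le t .
\end{equation}

\textbf{Step 2: a window on which $X$ and $p$ are bounded.} Let $W=1+|X|+|p|$. We have $\tr(X^\top X\Gamma)=0$, $\tr(X^\top XY_{11})\ge0$ and $|z|+|\nu|\le cW$. For $t\ge t_1$ and $q_I$ small, \eqref{Xdot}--\eqref{small} and \eqref{Zbound} thus give
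\begin{equation}\label{Wdot}
\dot W\le(-\alpha+c_1\chi)W+c_1,\qquad \chi=\eps^2|X|^2+|X||K_1| .
\end{equation}
By \eqref{trace}, $\Lambda(t)=\tr\Pi+\eps^2t$ satisfies $\dot\Lambda=4\eps^2-|K_1|^2$ and $\Lambda\ge\eps^2t$. Given $T_1>0$, let $t_*$ be the first time after $t_1$ at which $\Lambda=\Lambda(t_1)+4\eps^2T_1$. Then $t_1+T_1\le t_*\le\Lambda(t_1)/\eps^2+4T_1$. For all $a\in[t_1,t_*]$ we have $\Lambda(a)\le\Lambda(t_*)$, that is,
\begin{equation}\label{Kmean}
\int_a^{t_*}|K_1|^2\le4\eps^2(t_*-a).
\end{equation}
By \eqref{Xmean}, \eqref{Kmean} and the Cauchy--Schwarz inequality, $\int_a^{t_*}\chi\le c\sqrt\vartheta\,(1+t_*-a)$.

Let $T$ be a constant, to be fixed in Step 3, and take $T_1\ge T$. If $\vartheta$ is small in terms of $T$, then $\int_a^tc_1\chi\le1+\alpha(t-a)/2$ for all $t\in[t_*-T,t_*]$ and $a\in[t_1,t]$. For these $t$, \eqref{Wdot} gives
\[
W(t)\le3W(t_1)e^{-\alpha(t-t_1)/2}+6c_1/\alpha .
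\]
Choose $T_1$ so that the first term is at most one. By Lemma~\ref{lem:complete}, $T_1$ and $t_*$ are bounded in terms of the tuning and the initial size. We obtain $W\le b:=1+6c_1/\alpha$ on $[t_*-T,t_*]$. Note that $b$ does not depend on $T$.

\textbf{Step 3: a small gain forces a small $\Pi$.} We claim that there are constants $T$ and $c_2$ with the following property for $\vartheta$ small. If $\mathcal J\subset[t_1,\infty)$ is a closed interval of length $T$ on which $W\le2b$ and $\int_{\mathcal J}|K_1|^2\le4\eps^2T$, then $\tr\Pi\le c_2\eps$ on $\mathcal J$.

Let $O_T$ denote bounds whose constants may depend on $T$. By \eqref{alg}, $\int_{\mathcal J}(|K_1|+|\omega|+|K_2K_1^\top|)=O_T(\eps)$. From \eqref{err},
\[
\dot\Pi=\Gamma\Pi-\Pi\Gamma+\eps^2I-K_1K_1^\top,\qquad \dot P_{21}=G\Pi-P_{21}\Gamma-K_2K_1^\top .
\]
Let $\varpi=\max_{\mathcal J}|\Pi|$, and mark with $\circ$ the values at a time when this maximum is attained. On $\mathcal J$, $u$ and $n$ vary by $O_T(\eps)$, and $\Pi$ varies by $O_T(\eps)(1+\varpi)$. Moreover $|P_{21}|\le c\varpi$ by \eqref{alg}, with $c$ independent of $T$. Integrating $\dot P_{21}$ over $\mathcal J$ gives
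\[
|\sk{u_\circ}\Pi_\circ|\le c\varpi/T+O_T(\eps)(1+\varpi).
\]
Since $\sqrt{q_m}\sk{n}\Pi$ is a block of $K_1^\top$, we also have $|\sk{n_\circ}\Pi_\circ|\le O_T(\eps)(1+\varpi)$. Now $\pi_u+\pi_n\ge(1-|m^\top e_3|)I$, so that
\[
\varpi\le c\varpi/T+O_T(\eps)(1+\varpi).
\]
Fixing $T=4c$ and then taking $\eps$ small proves the claim.

\textbf{Step 4: invariance.} By Steps 2 and 3, $W\le b$ and $\tr\Pi\le c_2\eps$ on $[t_*-T,t_*]$. Suppose that there is a first time $t>t_*$ at which $W=2b$ or $\tr\Pi=2c_2\eps$. On $[t_*,t]$ we have $K_1=\Pi L^\top=O(\eps)$, hence $\chi=O(\eps)$ and $\dot W\le-\alpha W/2+c_1$. Thus $W(t)\le b$. It follows that $\tr\Pi(t)=2c_2\eps\ge\tr\Pi(t-T)$, and \eqref{trace} gives $\int_{t-T}^t|K_1|^2\le3\eps^2T$. This contradicts Step 3.

After $t_*$, therefore, $W$ and $L$ are $O(1)$, and $\Pi$ and $\omega$ are $O(\eps)$. Then
\[
\tfrac d{dt}\tr\Pi^{-1}=|L|^2-\eps^2|\Pi^{-1}|^2\le c-\tfrac13\eps^2(\tr\Pi^{-1})^2 .
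\]
So eventually $\Pi^{-1}=O(1/\eps)$ and $\eps^2Y_{11}=O(\eps)$. Equations \eqref{Xdot} and \eqref{pdot} now read $\dot\xi_i=-sZ\xi_i+O(\vartheta)$ for $i=2,3$. With \eqref{Zbound} this proves the lemma.
\end{proof}

Since $z=Z^{-1}p$, Lemma~\ref{lem:absorb} gives (B). To describe the solutions in the absorbing region, set
\[
\phi(E)=\frac{g^2}s\,e_3\times u+q_m\,m\times n,\qquad J(E)=\frac{g^2}s\,\pi_u+q_m\pi_n ,
\]
and consider the autonomous system $x'=f(x)$ given by
\begin{equation}\label{avg}
E'=\sk{\bar\omega}E,\quad \bar\omega=-\Theta\phi(E),\qquad
\Theta'=\iota(\sk{\bar\omega}\Theta-\Theta\sk{\bar\omega})+I-\Theta J(E)\Theta .
\end{equation}
The matrix $J$ is bounded and uniformly positive. The equations for $\tr\Theta$ and $\tr\Theta^{-1}$ then show that the forward orbit of a compact set stays in a compact set. Let $\varphi$ be the time-one map of \eqref{avg}. Let $\mathcal T_j$ be the map of \eqref{err} from time $j/\eps$ to time $(j+1)/\eps$, written in the coordinates $(x,\xi)$.

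\begin{lem}\label{lem:avg}
Let $\mathcal K$ be a compact set of values of $x$. On $\mathcal K\times\{|\xi|\le\sqrt\vartheta\}$, the $C^1$ distance between $\mathcal T_j$ and $(x,\xi)\mapsto(\varphi(x),0)$ tends to zero with $\vartheta$, uniformly in $j$ and in the motion. For $\vartheta$ small, the bound $|\xi|\le\sqrt\vartheta$ is preserved, and the maps to intermediate times have uniformly bounded derivatives.
\end{lem}

\begin{proof}
Here constants may also depend on $\mathcal K$. The bounded matrix $\Sigma=Z_0^{-1}$ satisfies $\Sigma N\Sigma=sI-\dot\Sigma$. At $\xi=0$ and $q_I=0$ we have $Z^{-1}X=\frac gs\Sigma\sk{u}$ and $z=\frac gs\Sigma(e_3-u)$, so that
\[
L^\top\nu=\phi(E)-\frac{g^2}{s^2}\sk{u}^\top\dot\Sigma\,(e_3-u),\qquad
L^\top L=J(E)-\frac{g^2}{s^2}\sk{u}^\top\dot\Sigma\,\sk{u}.
\]
Recall that $\omega=-\eps\Theta L^\top\nu$ and $\eps^2Y_{11}=\eps\Theta^{-1}+\eps^2X^\top Z^{-1}X$. Regarding $x$ as a pair of matrices, we can write \eqref{err} and \eqref{Zdot}--\eqref{pdot} as
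\[
\dot x=\eps\big(f(x)+h(x)\dot\Sigma+r_1\big),\qquad
\dot\xi=-s\big(Z_0\xi_1+\xi_1Z_0,\ Z_0\xi_2,\ Z_0\xi_3\big)+r_2 ,
\]
where $h(x)$ is a linear map depending smoothly on $x$. For $x$ in a compact set and $|\xi|\le\sqrt\vartheta$, uniformly in $t$,
\[
r_1,\ \partial_xr_1,\ \partial_\xi r_2=O(\sqrt\vartheta),\qquad \partial_\xi r_1=O(1),\qquad r_2,\ \partial_xr_2=O(\vartheta).
\]
As long as $x$ stays in a compact neighbourhood of the averaged orbits from $\mathcal K$, we have $\frac d{dt}|\xi|\le-3\alpha|\xi|+c\vartheta$, which preserves $|\xi|\le\sqrt\vartheta$. Since $\dot x=O(\eps)$, integration by parts gives $\eps\int h(x)\dot\Sigma\,dt=O(\eps)$ on intervals of length at most $1/\eps$. By Gronwall's lemma, $x$ stays within $O(\sqrt\vartheta)$ of the averaged solution, and in particular remains in that neighbourhood.

A solution $(\Delta x,\Delta\xi)$ of the variational equation satisfies
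\[
|\Delta\dot x|\le c\eps(|\Delta x|+|\Delta\xi|),\qquad \tfrac d{dt}|\Delta\xi|\le-2\alpha|\Delta\xi|+c\vartheta|\Delta x| .
\]
Hence $\max(|\Delta x|,|\Delta\xi|)$ has exponential growth rate at most $2c\eps$, and stays bounded for a unit initial variation. It follows that $|\Delta\xi(t)|\le e^{-2\alpha(t-j/\eps)}+c\vartheta$ and $\eps\int|\Delta\xi|=O(\vartheta)$. The same integration by parts, applied to $(\partial_xh\,\Delta x)\dot\Sigma$, and Gronwall's lemma show that $\Delta x$ stays within $O(\sqrt\vartheta)$ of the solution of the variational equation of \eqref{avg}.
\end{proof}

The rest of the proof uses the robustness of gradient-like dynamics (see \cite{carvalho} for general results) and the classical cone argument for stable manifolds. We give the details.

\medskip\noindent\textbf{The averaged equilibria.} Let $M=\frac{g^2}se_3e_3^\top+q_mmm^\top$ and $\Phi(E)=\tr(M(I-E))$. Along $E'=\sk{\bar\omega}E$ one has $\Phi'=\bar\omega^\top\phi$. Thus $\Phi'=-\phi^\top\Theta\phi$ along \eqref{avg}. By the hypothesis on $q_ms_V$, the eigenvalues of $M$ are $0<\lambda_1<\lambda_2$. In terms of the unit quaternion $(q_0,q)$ of $E$,
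\[
\Phi=2q^\top\big((\tr M)I-M\big)q .
\]
This quadratic form on $\mathbb R^4$ has the distinct eigenvalues $0,2\lambda_1,2\lambda_2,2(\lambda_1+\lambda_2)$. So $\Phi$ has exactly four critical points $E_*$. They are nondegenerate, their values are distinct, and $I$ is the only local minimum.

The equilibria of \eqref{avg} are $x_*=(E_*,J_*^{-1/2})$, with $J_*=J(E_*)$. The linearization at $x_*$ is block triangular, with diagonal blocks $-J_*^{-1/2}\operatorname{Hess}\Phi(E_*)$ and $\Delta\mapsto-(J_*^{1/2}\Delta+\Delta J_*^{1/2})$. It is hyperbolic, and stable only for $E_*=I$.

Work in a chart around $x_*$, and let $\mathcal L=\diag(\partial_x\varphi(x_*),0)$. Choose $\beta>0$ and norms such that $\mathcal L$ expands its unstable space by at least $1+2\beta$ and contracts its stable space by the factor $1-2\beta$. Use the maximum of the norms of the unstable part of $x$, the stable part of $x$, and $\xi$. Put
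\[
\mathcal N_*=\{\|x-x_*\|\le r,\ |\xi|\le\sqrt\vartheta\}.
\]
By Lemma~\ref{lem:avg}, if first $r$ and then $\vartheta$ are small, every $\mathcal T_j-\mathcal L$ is $\beta$-Lipschitz on the convex set $\mathcal N_*$. For $E_*=I$ we also have $\mathcal T_j(\mathcal N_*)\subset\mathcal N_*$. Write $\frac12\mathcal N_*$ for the set with both radii halved.

\medskip\noindent\textbf{Every solution is trapped near an equilibrium.} Let $(x_j,\xi_j)$ be the state at time $j/\eps$. By Lemma~\ref{lem:absorb}, eventually $|\xi_j|\le\sqrt\vartheta/2$ and $x_j$ lies in $\mathcal K_0=\mathrm{SO}(3)\times\{c_0^{-1}I\le\Theta\le c_0I\}$. By Lemma~\ref{lem:avg}, $x_{j+1}-\varphi(x_j)$ is then uniformly small with $\vartheta$.

Fix a small $r'>0$. On the part of $\mathcal K_0$ where $E$ is at distance at least $r'$ from the critical points, $\Phi-\Phi\circ\varphi\ge d_0>0$. Choose $d>0$ smaller than $d_0/4$ and than a quarter of every gap between critical values. Consider the eight levels $l=\Phi(E_*)\pm d$. None is critical, so $\Phi\circ\varphi<l$ on the compact set $\mathcal K_0\cap\{\Phi\le l\}$. For $\vartheta$ small, the sequence $\Phi(E_j)$ can therefore cross these levels only downward, and it finally stays between two consecutive ones.

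If there were no critical value between them, $\Phi(E_j)$ would decrease by a fixed amount at every step, which is impossible. Hence $|\Phi(E_j)-\Phi(E_*)|\le d$ for one $E_*$ and all large $j$. Each step then lowers $\Phi$ by at most $2d<d_0/2$. So $E_j$ is within $r'$ of a critical point, which must be $E_*$ when $r'$ is small.

For $E=E_*$, system \eqref{avg} reduces to $\Theta'=I-\Theta J_*\Theta$, whose solutions tend to $J_*^{-1/2}$ uniformly on compact sets. There is thus an integer $i$, independent of $r'$, such that $\varphi^i(E_*,\Theta)$ is within $r/4$ of $x_*$ whenever $(E_*,\Theta)\in\mathcal K_0$. By uniform continuity, if $r'$ and then $\vartheta$ are small, $(x_{j+i},\xi_{j+i})\in\frac12\mathcal N_*$ for all large $j$.

\medskip\noindent\textbf{Property (A).} Let $E_*\ne I$. Take two solutions that belong to $\mathcal N_*$ for all $j\ge j_0$, and let $\Delta_j^u,\Delta_j^s$ be the unstable and stable parts of their difference. If $\|\Delta_j^u\|>\|\Delta_j^s\|$, then
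\[
\|\Delta_{j+1}^u\|\ge(1+\beta)\|\Delta_j^u\|,\qquad \|\Delta_{j+1}^s\|\le(1-\beta)\|\Delta_j^u\| .
\]
By induction the difference would be unbounded. Hence $\|\Delta_{j_0}^u\|\le\|\Delta_{j_0}^s\|$. The states of all such solutions at time $j_0/\eps$ thus lie on a Lipschitz graph of positive codimension, which is a null set. The flow is a diffeomorphism onto its image, so the corresponding initial states form a null set. So does their union over $j_0$ and the three points $E_*\ne I$.

Every other solution enters the set $\mathcal N_*$ with $E_*=I$, on which the maps $\mathcal T_j$ are uniform contractions. The set $\{E=I,z=0\}$ is invariant under \eqref{err} and contains $(x_*,0)$. The solution therefore approaches a solution with zero error exponentially, also between sampling times by Lemma~\ref{lem:avg}. Since $|z|\le c(|\xi_3|+|E-I|)$, (A) follows.

\medskip\noindent\textbf{Property (L).} A solution with zero error has $E_j=I$ for all $j$. By Lemma~\ref{lem:absorb} and the choice of $i$, it lies in $\frac12\mathcal N_*$ at a sampling time bounded in terms of the tuning and its initial size. Up to that time, solutions are uniformly Lipschitz in their initial state by Lemma~\ref{lem:complete}. A solution with the same $P(0)$ and small $\mathcal E(0)$ is then in $\mathcal N_*$, and its distance from the first solution is at most a constant times $\mathcal E(0)$. Contraction gives (L). \qed

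\subsection{Proof of Theorem \ref{thm:neg}}\label{app:neg}

The proof uses only system \eqref{err}, with $v$ bounded and Lipschitz. Set
\[
k=-\operatorname{sign}(R_{3,3})Re_3,\qquad \pi=\pi_k,\qquad \gamma=-g\,k^\top e_3=g|R_{3,3}|,\qquad \rho(t)=\rho_0+\gamma t ,
\]
and $w_k=k^\top w$, $\eta=k^\top u$, $y_3=v_3-u^\top w$. Then $|w_k|=|\hat V_3|$, $w_k(0)=\rho_0$ and $|\eta|=|\hat R_{3,3}|$. Replacing $BR^\top$ by $\pi$ does not change \eqref{err}, so we take
\[
C=\begin{bmatrix}0&\sqrt{q_B}\,\pi\\ \sqrt{q_I}\,(w\times u)^\top&\sqrt{q_I}\,u^\top\\ \sqrt{q_m}\,\sk{n}&0\end{bmatrix},\qquad
\nu=\begin{bmatrix}\sqrt{q_B}\,\pi z\\ \sqrt{q_I}\,y_3\\ \sqrt{q_m}\,(m-n)\end{bmatrix}.
\]
Note that
\begin{equation}\label{wdot}
\dot w=\dot v-g(e_3-u)+K_2\nu .
\end{equation}
Constants may now depend on the tuning, on $r$ and on the motion, but not on $t$ or $\rho_0$. Let $\nu_0$ be such a constant with $|\nu(0)|\le\nu_0$, and let $\bar\nu>\nu_0$ be a number to be chosen in Step 1. We work on the largest interval $[0,t_1)$ on which
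\begin{equation}\label{boot}
\rho/2<w_k<2\rho,\qquad |\nu|<\bar\nu ,
\end{equation}
and show that $t_1=\infty$ when $\rho_0$ is large. On this interval $\pi w$ and $u^\top w$ are bounded in terms of $\bar\nu$. If $\rho_0$ is large in terms of $\bar\nu$, it follows that $|w|\le3\rho$ and $|w\times u|\ge\rho/3$.

\medskip\noindent\textbf{Step 1: the innovation.} In this step constants do not depend on $\bar\nu$. We have $C^\top C\le c\diag(\rho^2I,I)$. For $\bar Y=\beta\diag(\rho I,I)$ with $\beta$ constant,
\[
\dot{\bar Y}-\mathcal R(\bar Y)\ge\big(\beta^2\min(s_R,s_V)-\beta g-c\big)\diag(\rho^2I,I).
\]
Take $\beta$ large enough that the right-hand side is nonnegative and $\bar Y(0)\ge Y(0)$. Lemma~\ref{lem:comp} gives $P\ge\bar Y^{-1}$.

Differentiating $\nu$ gives $\dot\nu=d-CPC^\top\nu$, where
\[
d=\big(\sqrt{q_B}\,g\pi(e_3-u),\ \sqrt{q_I}\,(e_3-u)^\top(\dot v+gu),\ 0\big)
\]
is bounded. Also $C^\top\nu=(q_Iy_3\,w\times u+q_m\,m\times n,\ q_B\pi z+q_Iy_3u)$. Using $|a+b|^2\ge\frac12|a|^2-|b|^2$, we get
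\[
\beta\,\nu^\top CPC^\top\nu\ge\tfrac1{18}q_I^2\rho y_3^2-q_m^2+\tfrac12q_B^2|\pi z|^2-q_I^2y_3^2 .
\]
For $\rho_0\ge36$ there is therefore a constant $c_1$ such that
\[
\tfrac d{dt}|\nu|^2\le c_1-(|\nu|^2+\rho y_3^2)/c_1 .
\]
Fix $\bar\nu=1+\max(\nu_0,c_1)$. Then
\begin{equation}\label{innov}
|\nu|\le\bar\nu-1,\qquad \int_0^ty_3^2\le c(1+t)/\rho_0 .
\end{equation}
From now on $|\pi w|\le c$. Since $\eta w_k=u^\top w-u^\top\pi w$, we also have $|\eta|\le c/\rho$.

\medskip\noindent\textbf{Step 2: the gains in the other directions.} By \eqref{trace}, $\int_0^t|K_1|^2\le c(1+t)$. Next,
\[
\tfrac d{dt}\tr(\pi P_{22})=2s_V+2\tr(GP_{12}\pi)-|\pi K_2|^2 ,
\]
and $\sqrt{q_B}P_{12}\pi$ is a block of $K_1$. Hence $\psi=1+|K_1|+|\pi K_2|$ satisfies $\int_0^t\psi^2\le c(1+t)$.

\medskip\noindent\textbf{Step 3: an upper bound on the variance along $w$.} Define
\[
b=w/w_k=k+\pi w/w_k,\qquad \ell=(0,b),\qquad \sigma=\ell^\top P\ell,\qquad \kappa=CP\ell=K_2^\top b .
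\]
From $k^\top K_2=\kappa^\top-(b-k)^\top\pi K_2$ and \eqref{wdot},
\begin{equation}\label{Kk}
|k^\top K_2|\le|\kappa|+c\psi/\rho,\qquad |\dot w|\le c(\psi+|\kappa|),\qquad |\dot b|\le c(\psi+|\kappa|)/\rho .
\end{equation}
Since $G^\top b=g\,w\times u/w_k$,
\[
\dot\ell+A^\top\ell=\frac g{w_k}(w\times u,\,u)+\Big(0,\ \dot b-\frac g{w_k}(u-\eta b)\Big)-\frac{g\eta}{w_k}\,\ell .
\]
The vectors $\dot b$ and $u-\eta b$ are orthogonal to $k$. The sum of the first two terms can thus be written $C^\top\theta$, with $|\theta|\le c(\psi+|\kappa|)/\rho$. For $\rho_0$ large this gives
\[
\dot\sigma=2\theta^\top\kappa-\frac{2g\eta}{w_k}\sigma+s_V|b|^2-|\kappa|^2\le s_V-\tfrac12|\kappa|^2+c\,\frac{\sigma+\psi^2}{\rho^2}.
\]
As $\int_0^\infty\rho^{-2}=1/(\gamma\rho_0)$, Gronwall's lemma yields $\sigma\le c(1+t)\le c\rho$. Integrating once more,
\begin{equation}\label{upper}
\sigma(t)+\frac12\int_0^t|\kappa|^2\le s_Vt+c(1+t/\rho_0).
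\end{equation}
In particular $\psi_1=\psi+|\kappa|$ satisfies $\int_0^t\psi_1^2\le c(1+t)$.

\medskip\noindent\textbf{Step 4: a matching lower bound.} We construct a direction that $C$ almost annihilates. Let
\[
\eta_0=\frac{v_3-u^\top\pi w}{w_k}=\eta+\frac{y_3}{w_k},\qquad
\lambda=-\eta_0\frac{w\times u}{|w\times u|^2},\qquad \chi=(\lambda,k),\qquad h=\chi^\top Y\chi .
\]
Since $\ell^\top\chi=1$, the Cauchy--Schwarz inequality gives $1/h\le\sigma\le c\rho$. We have $|\omega|+|\dot w|\le c\psi_1$, $|\eta_0|\le c/\rho$ and $|\dot\eta_0|\le c\psi_1/\rho$. Hence $|\lambda|\le c/\rho^2$ and $|\dot\lambda|\le c\psi_1/\rho^2$. Now $A\chi=(\Gamma\lambda,G\lambda)$ and $C\chi=(0,-\sqrt{q_I}\,y_3/w_k,\sqrt{q_m}\,n\times\lambda)$, so that
\[
|\dot\chi-A\chi|\le c\psi_1/\rho^2,\qquad |C\chi|^2\le c\,(y_3^2/\rho^2+\rho^{-4}).
\]
By Young's inequality,
\[
\dot h=2(Y\chi)^\top(\dot\chi-A\chi)-\chi^\top YSY\chi+|C\chi|^2
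\le-\Big(1-\frac1\rho\Big)\chi^\top YSY\chi+c\Big(\frac{\psi_1^2}{\rho^3}+\frac{y_3^2}{\rho^2}\Big).
\]
Moreover $\chi^\top YSY\chi\ge h^2/(\chi^\top S^{-1}\chi)\ge(s_V-c/\rho)h^2$. Dividing by $h^2$ and using $1/h\le c\rho$, we find
\[
\tfrac d{dt}(1/h)\ge s_V-c\psi_1^2/\rho_0-cy_3^2 .
\]
With \eqref{innov} this gives $\sigma(t)\ge1/h(t)\ge s_Vt-c(1+t)/\rho_0$. The terms $s_Vt$ cancel in \eqref{upper}, which leaves
\begin{equation}\label{kappa}
\int_0^t|\kappa|^2\le c(1+t/\rho_0)\le c\rho(t)/\rho_0 .
\end{equation}

\medskip\noindent\textbf{Step 5: conclusion.} By \eqref{wdot}, $\dot w_k=k^\top\dot v+\gamma+g\eta+k^\top K_2\nu$. Integrating, and using \eqref{Kk}, \eqref{kappa} and the boundedness of $v$,
\[
|w_k(t)-\rho(t)|\le c+c\sqrt{t\rho(t)/\rho_0}+c(1+t)/\rho_0\le c\rho(t)/\sqrt{\rho_0}.
\]
For $\rho_0$ large this is at most $\rho/4$. Together with \eqref{innov}, it shows that \eqref{boot} cannot fail at a finite time. So $t_1=\infty$, and the theorem follows from \eqref{boot} and $|\eta|\le c/\rho$. \qed

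\subsection{Proof of Theorem \ref{thm:iff}}\label{app:iff}

Statement 1 implies statement 3 by Theorem~\ref{thm:pos}, and statement 3 contains statement 2. Suppose that (B) holds with bound $b$ for some tuning, and that \eqref{PE} fails for all $\delta,\mu$. Then there are times $t_j$ and unit vectors $x_j$ with
\[
\int_{t_j}^{t_j+j}|R(t)e_3\times x_j|^2\,dt<1/j .
\]
The functions $R(t_j+\cdot)e_3$ and $v(t_j+\cdot)$ are uniformly bounded and uniformly Lipschitz. Along a subsequence they converge locally uniformly to functions $k$ and $v_\infty$, and $x_j$ converges to a unit vector $x$. Then $k\times x\equiv0$, so the continuous unit vector $k$ is constant.

Consider the limit system, that is, \eqref{err} with $N=q_B\pi_k$ and $v=v_\infty$. Fix an initial value of $(E,z,P)$. The solutions of the original system that start from this value at the times $t_j$ converge, after the time shift, locally uniformly to the solution of the limit system. The time $T$ in (B) does not depend on $t_j$. Every solution of the limit system therefore satisfies $\limsup_{t\to\infty}|z|\le b$.

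If $k^\top e_3\ne0$, this contradicts Appendix~\ref{app:neg}, since $v_\infty$ is bounded and Lipschitz. If $k^\top e_3=0$, then $\nu=0$ at $E=I$, $z=2bk$. These values of $E$ and $z$ then remain constant, which is again a contradiction. \qed

\end{document}
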